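# A Vernier Effect in Integrating Studies with Disparate Outcome Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Parikh et al. (2025) showed that an auxiliary study with a different outcome gives no asymptotic efficiency gain when the linear link between the outcome means is unknown. We ask what happens when the analyst knows only that the two instruments order patients in the same way. No patient is measured on both, and their cut points are unknown. For continuous instruments the gain is always strictly positive. With normal outcomes and an effect of half a standard deviation, it exceeds 96% of the gain from knowing the link. For generic rating scales with $K$ and $L$ levels and $n$ patients in total, the gain is all or nothing. It is zero if $KL=O(\sqrt n)$, and it equals the gain for continuous instruments if $KL/\sqrt n\to\infty$. Thus slightly more than $n^{1/4}$ levels per scale suffice. As on a vernier caliper, the precision comes from marks on the two scales that nearly coincide. With $r$ derivatives of smoothness, the threshold moves to $K^rL\asymp\sqrt n$. For equal-interval scales, it depends on the arithmetic of the ratio of their units. We give matching local asymptotic minimax bounds, an explicit estimator, and a specification test.

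## 1 Introduction

Trials of the same treatments often use different instruments. Parikh et al. (2025) consider opioid withdrawal, recorded on a subjective scale (SOWS) in one study and a clinical scale (COWS) in another. They relate the conditional means of the two outcomes through a slope $\alpha(x)$ and an intercept $\beta(x)$. Their efficiency bound improves when this link is known, and does not improve when the slope is unknown.

In their application, the slope is obtained by matching published severity categories. That step rests on two beliefs: both instruments grade one underlying severity, and the correspondence between their grades is known. The first is qualitative, while the second is the kind of knowledge that is usually missing. Our question is therefore: *if two rating scales order patients alike but their correspondence is unknown, how many levels must they have before integration helps?*

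A natural guess is $\sqrt n$, because a scale with $K$ levels locates a quantile only to within $1/K$. We show that far fewer levels suffice.

**Contributions.**

- We bound the local asymptotic minimax risk from above and below in terms of near-coincidences between the cut points of the two scales (Theorem 1). We also compute how much of the known-link gain is available (Theorem 2).
- For generic scales, we prove that the gain jumps from zero to its maximum at $KL\asymp\sqrt n$ (Theorem 3). For equal-interval scales, the critical resolution is $n^{1/2}$ when the slope is rational and $n^{1/4}$ when it is badly approximable (Theorem 4).
- We construct estimators that come arbitrarily close to the bound, and we derive their bias when the common order fails (Theorem 5).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 returns to the withdrawal scales, and Section 6 concludes. The proofs are in Appendices A–D.

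## 2 Relevant Literature

**Data Integration for Causal Inference.** Efficiency theory is available when studies share conditional distributions (Li and Luedtke, 2023), finite-dimensional parameters (Hu et al., 2022), or conditional functionals (Xu et al., 2026). Gains from equality restrictions are an instance of overidentification (Chen and Santos, 2018). Two ordinal scales with different cut points are tied only by inequalities. Our task is to determine when a growing collection of inequalities behaves like a set of equalities.

**Disparate Outcomes.** The closest work is Parikh et al. (2025). Wang et al. (2026) obtain gains from secondary outcomes that are measured in both studies. Li (2026) calibrates an observational contrast to a trial through a finite-dimensional model. We use neither a shared outcome nor a parametric link. Like Yang and Ding (2020) and Wang et al. (2026), we estimate by control variates.

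**Meta-Analysis and Harmonization.** Standardized mean differences (Hedges, 1981) and proportional odds models (Whitehead and Jones, 1994) combine instruments through a scalar effect. Morris et al. (2024) give a parametric model for categorizations that vary across trials. The idea of a common order underlies equipercentile equating (Kolen and Brennan, 2014).

**Transformation Models.** Unknown monotone links appear in Bickel et al. (1993) and in Athey and Imbens (2006), who also note that discreteness turns identities into bounds. Our Gaussian limit is a version of the empirical ROC process of Hsieh and Turnbull (1996). For two continuous scales, the projection form of our bound is what this theory would suggest. To our knowledge, the results for ordinal scales and their thresholds have no earlier counterpart.

## 3 Preliminaries

**Setup and Notation.** The primary study ($s=0$) records $V=Y$ and the auxiliary study ($s=1$) records $V=W$. Both randomize a treatment $t\in\{0,1\}$. We work within one covariate stratum; Remark 2 covers several. Let $F=(F_{st})$ be the outcome distribution functions of the four arms. The target is the average treatment effect (ATE) $\tau(F)=\mathbb E[Y(1)-Y(0)]$. The letter $C$ denotes constants that do not depend on $n$.

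**Assumptions.**

**A.1 (Design).** The arms are independent i.i.d. samples of sizes $n_{st}$, with total $n$ and $n_{st}/n\to p_{st}>0$.

**A.2 (Common Order).** There are latent severities $U(0),U(1)$ and nondecreasing functions $q_0,q_1$ such that $q_s(U(t))\sim F_{st}$ for all $s,t$.

The latent laws and both functions $q_s$ are unknown. After a randomized probability transform, we may take the equal mixture of the two latent laws to be uniform on $(0,1)$, and each $q_s$ to be left-continuous. Then $U(t)$ has distribution function and density
$$G_t(u)=u+(-1)^tD(u),\qquad g_t=1+(-1)^tD',$$
where $D$ is 1-Lipschitz and $D(0)=D(1)=0$. The graph of $D$ is the ROC curve in rotated coordinates. For every threshold $v$, the *plotted point*
$$\Big(\tfrac12\{F_{s0}(v)+F_{s1}(v)\},\ \tfrac12\{F_{s0}(v)-F_{s1}(v)\}\Big)\tag{1}$$
of either study lies on this graph.

**Remark 1.** An unrestricted link between means constrains nothing when the auxiliary effect is nonzero. Assumption A.2 adds qualitative information, so our results do not contradict those of Parikh et al. It holds, for example, if $Y=\alpha W+\beta$ with unknown $\alpha>0$ and $\beta$, and it continues to hold after both outcomes are rounded.

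**Models.** Let $\mathcal M_1$ contain all $F$ satisfying A.2. For an integer $r\ge2$, let $\mathcal M_r$ contain those $F$ that admit a $D\in C^r(0,1)$ with $|D^{(r)}|\le\Lambda$. Here $\Lambda$ is a fixed continuous function on $(0,1)$.

**Scales.** A scale is *ordinal* if $q_s$ is a step function. Its jump points, called *cuts*, form a nonempty locally finite subset of $(0,1)$ and divide it into *cells*. A scale is *continuous* if $q_s$ is strictly increasing, and then every point counts as a cut.

The true scales $q_{s,n}$ may depend on $n$, and $F_n^*$ denotes the true law. We call one scale fine ($s=f$, with cuts $A_n$) and the other coarse ($s=c$, with cuts $B_n$). Either may be the primary one.

**A.3 (Resolution).** Either the fine scale is continuous for all $n$, written $K=\infty$, or there are numbers $K=K_n\ge1$ with the following property. For each compact $J\subset(0,1)$ there is a constant $C_J$ such that fine cells meeting $J$ have lengths in $[1/(C_JK),\,C_J/K]$, and coarse cuts in $J$ are at least $1/(C_JK)$ apart.

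**A.4 (Regular Truth).**

1. The true $D$ is fixed and lies in $C^{r+1}(0,1)$. It satisfies $|D'|<1$, and $|D^{(r)}|<\Lambda$ if $r\ge2$.
2. For both $t$, $G_t(u)\{1-G_t(u)\}\le Cu(1-u)g_t(u)$.
3. We have $\sup_n\int q_{0,n}^4<\infty$, and $q_{0,n}\to q$ in $L^2(0,1)$ for a nonconstant $q$.

Condition 2 holds if both $g_t$ are bounded away from zero. It also holds if the latent likelihood ratio is monotone, as for a normal shift. Assumptions A.3 and A.4 concern only the truth and do not restrict the competing laws in $\mathcal M_r$.

**Efficiency Criterion.** Let $\mathcal N_n(\kappa)$ consist of those $F\in\mathcal M_r$ such that $\int y^4\,dF_{0t}\le\kappa$ for both $t$, and each $F_{st}$ is dominated by $F^*_{st,n}$ and within Hellinger distance $\kappa/\sqrt n$ of it. Define
$$R_n(\kappa)=\inf_{\hat\tau}\sup_{F\in\mathcal N_n(\kappa)}\mathbb E_F\min\{\kappa,\ n(\hat\tau-\tau(F))^2\},$$
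$$\underline R=\lim_{\kappa\to\infty}\liminf_nR_n(\kappa),\qquad\overline R=\lim_{\kappa\to\infty}\limsup_nR_n(\kappa).$$
When these agree, their common value $R$ is the local asymptotic minimax risk.

## 4 Data Integration under a Common Order

### 4.1 Near-Coincidences of Cuts

For $I\subset(0,1)$ and $z\in\mathbb R$, define the rescaled gap
$$\Gamma_n(I,z)=\sqrt n\,K^{1-r}\inf_{b\in B_n\cap I}\operatorname{dist}(b+z/\sqrt n,\ A_n).$$
We set $\Gamma_n=\infty$ if $I$ contains no coarse cut. If it contains one and $K=\infty$, we set $\Gamma_n=0$.

- A point $u\in(0,1)$ is **linked** if $K\to\infty$ (or $K=\infty$) and $\Gamma_n(I,z)\to0$ for every open interval $I\ni u$ and every $z$.
- An open set $O\subset(0,1)$ is **free** if, for every compact $J\subset O$ and every $\gamma<\infty$, some bounded sequence $z_n$ satisfies $\Gamma_n(J,z_n)\ge\gamma$ for all large $n$.

The scaling has a simple reading. Interpolating $D$ from the fine cuts to a coarse cut at distance $\varrho$ incurs an error of order $\varrho K^{1-r}$, and $\Gamma_n$ compares this error with $n^{-1/2}$. The shift $z$ is present because the cuts themselves can be located only to order $n^{-1/2}$.

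### 4.2 Efficiency Bounds

Let $\mathbb B_{st}$ be independent centered Gaussian processes with covariances $\{G_t(u\wedge u')-G_t(u)G_t(u')\}/p_{st}$. For four functions $\xi=(\xi_{st})$, put
$$\mathcal L\xi=\tfrac12\{g_1(\xi_{00}-\xi_{10})-g_0(\xi_{01}-\xi_{11})\}.$$
Let $Z=\mathcal L\mathbb B$ and $M=\int q\,d\mathbb B_{01}-\int q\,d\mathbb B_{00}$. The variable $M$ is the limiting error of the primary difference in means. The process $Z$ is the limiting vertical distance between the two studies' empirical curves. For $Q\subset(0,1)$, define
$$\mathbb V(Q)=\operatorname{Var}\big(M\mid Z(u),\,u\in Q\big).$$
Write $\mathbb V_0=\mathbb V(\varnothing)$ for the primary-only variance and $\mathbb V_*=\mathbb V((0,1))$.

**Theorem 1 (Efficiency bound).** *Assume A.1–A.4. Let $Q$ be the set of linked points and let $O$ be any free open set. Then*
$$\mathbb V\big((0,1)\setminus O\big)\le\underline R\le\overline R\le\mathbb V(Q).$$

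**Corollary 1.** *We have $\mathbb V(Q)<\mathbb V_0$ for every nonempty $Q$. For scales that do not depend on $n$:*

1. *Two continuous scales give $R=\mathbb V_*<\mathbb V_0$.*
2. *A continuous scale and an ordinal scale with cuts $B$ give $R=\mathbb V(B)<\mathbb V_0$.*
3. *Two ordinal scales with no common cut give $R=\mathbb V_0$.*

To measure the gain, suppose that the studies use the same allocation, so that $p_{st}=\rho_s\pi_t$ with $\rho_0+\rho_1=\pi_0+\pi_1=1$. Had $Y$ been recorded for every patient, the variance would be $\mathbb V_{\rm pool}=\rho_0\mathbb V_0$. For a noiseless linear link and normal outcomes, this is the known-link bound of Parikh et al.

**Theorem 2 (Size of the gain).** *If $p_{st}=\rho_s\pi_t$, then $\mathbb V_*=\mathbb V_{\rm pool}+(\rho_1/\rho_0)\Omega$, where*
$$\Omega=\sup_{v\in C_c^\infty(0,1)}\frac{\big[\int q\,\{(g_1-g_0)v\}'\big]^2}{\sum_t\pi_t\int\{(g_tv)'\}^2/g_t}.$$
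*In particular, $\mathbb V_*=\mathbb V_{\rm pool}$ when $D=0$. If $\pi_t=1/2$ and the variables $q(U(t))$ are normal with a common variance and standardized difference $\delta$, then*
$$\frac1{e^{\delta^2/4}-\delta^2/8}\le\frac{\mathbb V_0-\mathbb V_*}{\mathbb V_0-\mathbb V_{\rm pool}}\le\frac1{1+\delta^2/8}.$$

The retained fraction exceeds 96% at $\delta=0.5$ and 91% at $\delta=0.8$. Normality describes the truth here, and the analyst does not assume it.

### 4.3 How Many Levels Are Needed?

To model unrelated instruments, call two scales *generic* if their cuts are
$$a_j=(j+\zeta_j)/K\quad(0<j<K),\qquad b_k=(k+\zeta'_k)/L\quad(0<k<L),$$
where all the $\zeta_j,\zeta_k'$ are independent and uniform on $[-1/3,1/3]$. We take $K\ge L\to\infty$, so A.3 holds. Risks are computed with the cuts held fixed.

A conclusion holds *typically* if, for every $\epsilon>0$, there are sets $E_n$ of cut configurations with $\liminf P(E_n)\ge1-\epsilon$ such that it holds for every sequence chosen from the $E_n$.

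**Theorem 3 (Vernier threshold).** *For generic scales under A.1–A.4, the following hold typically.*

1. *In $\mathcal M_1$, $R=\mathbb V_0$ if $KL=O(\sqrt n)$, and $R=\mathbb V_*$ if $KL/\sqrt n\to\infty$.*
2. *In $\mathcal M_r$ with $r\ge2$, $R=\mathbb V_0$ if $K^rL/\sqrt n\to0$, and $R=\mathbb V_*$ if $K^rL/\sqrt n\to\infty$.*

Smoothness therefore lowers the number of levels required, but it does not increase the maximal gain.

The effect also occurs without random cuts. Let $\Psi$ be a distribution function with a positive continuous density on $\mathbb R$. Consider equal-interval scales with cuts
$$A_n=\{\Psi(j/K):j\in\mathbb Z\},\qquad B_n=\{\Psi((\alpha k+\beta)/K):k\in\mathbb Z\},$$
where $\alpha>0$ and $K\to\infty$. These arise by rounding two scores related by a linear link with slope $\alpha$ and intercept $\beta$. The analyst is not told that the scales have this form. Write $\langle x\rangle=\operatorname{dist}(x,\mathbb Z)$, and recall that $\alpha$ is *badly approximable* if $\inf_{k\ge1}k\langle k\alpha\rangle>0$.

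**Theorem 4 (Equal-interval scales).** *Assume A.1–A.4.*

1. *Suppose that $\alpha$ is rational and no $\alpha k+\beta$ is an integer. Then $R=\mathbb V_0$ if $K^r/\sqrt n\to0$, and $R=\mathbb V_*$ if $K^r/\sqrt n\to\infty$.*
2. *Suppose that $\alpha$ is badly approximable. If $K^{r+1}/\sqrt n\to\infty$, then $R=\mathbb V_*$ for every $\beta$. If $K^{r+1}/\sqrt n\to0$ and $\beta$ is uniform on $[0,1]$, then typically $R=\mathbb V_0$.*

### 4.4 ATE Estimation

Given four distribution functions and a *probe* $u\in(0,1)$, we define a contrast from the plotted points (1).

1. For each coarse point $(x_*,d_*)$, let $(x_1,d_1)$ be a fine point with nearest abscissa. For $1\le i\le r$, let $(x_{i+1},d_{i+1})$ be the first fine point with $x_{i+1}\ge x_i+n^{-1/3}$.
2. Choose the coarse point that minimizes the score $|x_*-u|+\sqrt n\prod_{i=1}^r|x_*-x_i|$.
3. Let $\Pi$ be the polynomial of degree less than $r$ through the first $r$ fine points. The *contrast* is $(-1)^f\{\Pi(x_*)-d_*\}$, and the *slope* is $(d_2-d_1)/(x_2-x_1)$.

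For $r=1$, this simply finds two nearly aligned points close to $u$ and subtracts their heights. Ties and degenerate samples may be handled by any fixed rule.

Apply the construction to the empirical distributions at probes $Q=\{u_1,\dots,u_m\}$. This gives contrasts $\hat Z_i$, slopes $\hat D'_i$, and the thresholds $v_{c,i},v_{f,i}$ that produced $x_*,x_1$. For a patient in arm $(s,t)$, define a vector $\iota$ by
$$\iota_i=\tfrac12(-1)^{s+t}\{1-(-1)^t\hat D_i'\}\,\mathbf 1\{V\le v_{s,i}\}.$$
Using within-arm sample covariances, set
$$\hat\Sigma=\sum_{s,t}\frac n{n_{st}}\widehat{\operatorname{Var}}_{st}(\iota),\qquad\hat\sigma=\sum_t(-1)^{1-t}\frac n{n_{0t}}\widehat{\operatorname{Cov}}_{0t}(\iota,Y).$$
With $\hat\tau_0$ the primary difference in means, the estimator is
$$\hat\tau_Q=\hat\tau_0-\hat\sigma^\top\hat\Sigma^{-1}\hat Z.$$
Its only inputs are the data, $r$, and the probes. Let $\Sigma$ be the covariance matrix of $(Z(u_i))_i$, and let $\sigma$ be the covariance of this vector with $M$.

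**Theorem 5 (Normality and misspecification bias).** *Assume A.1–A.4 and suppose that the probes are linked.*

1. *Along every sequence $F_n\in\mathcal N_n(\kappa)$, we have $(\hat\Sigma,\hat\sigma)\to(\Sigma,\sigma)$ in probability and*
$$\sqrt n\{\hat\tau_Q-\tau(F_n)\}\rightsquigarrow N(0,\mathbb V(Q)),\qquad n\hat Z^\top\hat\Sigma^{-1}\hat Z\rightsquigarrow\chi^2_m.$$
2. *Drop the requirement $F_n\in\mathcal M_r$, and suppose that $\sqrt n$ times the contrast vector of $F_n$ tends to $\Delta$. Then the normal limit has mean $-\sigma^\top\Sigma^{-1}\Delta$, and the chi-squared limit has noncentrality $\nu=\Delta^\top\Sigma^{-1}\Delta$. The squared mean is at most $\{\mathbb V_0-\mathbb V(Q)\}\nu$.*

When all points are linked, $\mathbb V(Q)\to\mathbb V_*$ as the probes become dense.

**Remark 2 (Covariates).** With finitely many strata and fixed target weights $w_x$, the curve and both scales may vary freely with the stratum. The bounds become $\sum_xw_x^2\mathbb V_x$, with arm proportions taken relative to the total sample size. Indeed, the stratum estimators are independent, and the submodels of Appendix C can be run in all strata at once.

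## 5 Implications for Opioid Withdrawal Scales

We analyze no patient data, but the formulas indicate what is at stake. Suppose that the 540-patient primary trial in Parikh et al. were joined by a two-arm COWS trial of the same size. Under the normal example with $\delta\le0.5$, Theorem 2 gives $\mathbb V_*/\mathbb V_0<0.52$. A known link would give $0.50$.

Here $\sqrt n\approx33$. Four severity categories per scale give $KL=16$, whereas raw scores with, say, 15 and 10 well-populated levels give $KL=150$. An asymptotic threshold supplies no finite-sample cutoff, but the comparison argues for keeping the raw scores.

Two cautions apply. First, the actual auxiliary study has no naltrexone arm, and with only one auxiliary arm A.2 imposes no restriction. Second, patient and clinician ratings may differ in reliability, which can violate A.2. Theorem 5 gives a test, although small violations can escape it and still cause bias.

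## 6 Discussion & Conclusion

**Summary.** Knowing that two instruments share an order can be worth nearly as much as knowing the conversion between them. Whether this value can be realized depends on how closely their cuts approach one another. For generic scales, the deciding quantity is the product of their numbers of levels.

**Limitations & Future Work.** We treat finitely many strata, and continuous covariates remain open. For $r\ge2$, Theorem 3 does not give the risk when $K^rL\asymp\sqrt n$, and Theorem 4 likewise excludes its critical cases. Instrument-specific measurement noise is outside the model.

## Appendix A. The Gaussian Bound (Corollary 1 and Theorem 2)

Let $\mathbb H$ be the Hilbert space of quadruples $\xi$ of absolutely continuous functions that vanish at 0 and 1 and satisfy
$$\|\xi\|^2=\sum_{s,t}p_{st}\int(\xi'_{st})^2/g_t<\infty.$$
Put $\dot\tau(\xi)=\int q(\xi'_{01}-\xi'_{00})$.

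**Lemma 1.** *If $Q$ is closed in $(0,1)$, then $\mathbb V(Q)=\sup\dot\tau(\xi)^2/\|\xi\|^2$. The supremum runs over nonzero $\xi$ of the form*
$$\xi_{st}=g_tv_s+(-1)^te_s,\qquad v_s,e_s\in C_c^\infty(0,1),\qquad\operatorname{supp}(e_0-e_1)\cap Q=\varnothing.\tag{2}$$

*Proof.* The map $\mathbb W(\xi)=\sum p_{st}\int(\xi'_{st}/g_t)\,d\mathbb B_{st}$ is an isometry from $\mathbb H$ onto the closed linear span of the four processes. It satisfies
$$\operatorname{Cov}(\mathbb W(\xi),Z(u))=\mathcal L\xi(u),\qquad\operatorname{Cov}(\mathbb W(\xi),M)=\dot\tau(\xi).$$
Projecting $M$ onto the orthogonal complement of $\{Z(u):u\in Q\}$ gives the formula with the supremum over $\mathbb H_Q=\{\xi:\mathcal L\xi=0\text{ on }Q\}$. It remains to show that the functions (2) are dense in $\mathbb H_Q$.

Let $\chi_\eta$ equal 1 on $[2\eta,1-2\eta]$, vanish outside $[\eta,1-\eta]$, and be linear in between. Multiplication by $\chi_\eta$ preserves $\mathbb H_Q$. Near zero, Cauchy–Schwarz gives $\xi_{st}^2=o(G_t)$, and A.4 gives $G_t/g_t=O(u)$. The same argument applies near one. Hence $\int(\chi_\eta')^2\xi_{st}^2/g_t\to0$, so $\chi_\eta\xi\to\xi$ in $\mathbb H$.

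We may thus assume compact support. Set $v_s=(\xi_{s0}+\xi_{s1})/2$ and $e_s=(g_1\xi_{s0}-g_0\xi_{s1})/2$. These functions lie in the Sobolev space $H^1$ and satisfy the first identity in (2). Moreover, $e=e_0-e_1=\mathcal L\xi$ vanishes on $Q$. The functions $\operatorname{sgn}(e)(|e|-\eta)_+$ converge to $e$ in $H^1$ as $\eta\to0$, and have compact support disjoint from $Q$. Mollifying them, together with $e_1,v_0,v_1$, completes the proof. ∎

*Proof of Corollary 1.* Direct calculation gives
$$\operatorname{Cov}(M,Z(u))=-\sum_t\frac{g_{1-t}(u)}{2p_{0t}}\operatorname{Cov}\big(q(U(t)),\mathbf 1\{U(t)\le u\}\big).$$
This is strictly positive, because $q$ is nondecreasing and nonconstant and $g_t>0$. Hence $\mathbb V(Q)<\mathbb V_0$. In the three listed cases, the linked sets are $(0,1)$, $B$ and $\varnothing$, and their complements are free. Theorem 1 applies. ∎

*Proof of Theorem 2.* For a pair of functions $k=(k_0,k_1)$, write $|k|^2=\sum_t\pi_t\int(k_t')^2/g_t$ and $\ell(k)=\int q(k_1'-k_0')$. When $Q=(0,1)$, we have $e_0=e_1$ in (2). Set $\bar\xi_t=\rho_0\xi_{0t}+\rho_1\xi_{1t}$ and $k_t=g_t(v_0-v_1)$. These two pairs vary independently, and
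$$\|\xi\|^2=|\bar\xi|^2+\rho_0\rho_1|k|^2,\qquad\dot\tau(\xi)=\ell(\bar\xi)+\rho_1\ell(k).$$
The density argument of Lemma 1 gives $\sup\ell(\bar\xi)^2/|\bar\xi|^2=\mathbb V_{\rm pool}$. By definition, $\sup\ell(k)^2/|k|^2=\Omega$. Cauchy–Schwarz, with its equality case, proves the first formula.

In the normal case, rescale so that the two densities $f_0,f_1$ are those of $N(-a,1)$ and $N(a,1)$, where $a=\delta/2$. Then $\mathbb V_{\rm pool}=4$ and the retained fraction is $1-\Omega/4$. Let $\bar{\mathbb E}$ denote expectation under $\bar f=(f_0+f_1)/2$. Substitute $y=q(u)$ and $w(y)=v(u)/\bar f(y)$. Gaussian integration by parts gives $\int\{(f_tw)'\}^2/f_t=\int(w'^2+w^2)f_t$. With $T(y)=\tanh(ay)=(f_1-f_0)/(2\bar f)$, we obtain
$$\frac\Omega4=\sup_{w\in C_c^\infty(\mathbb R)}\frac{(\bar{\mathbb E}[wT])^2}{\bar{\mathbb E}[w'^2+w^2]}.$$
We have $\bar{\mathbb E}[yT]=a$ and $\bar{\mathbb E}y^2=1+a^2$. Approximating $w(y)=y$ gives $\Omega/4\ge a^2/(2+a^2)$, which is the stated upper bound.

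For the other direction, put $S=-\bar f'/\bar f=y-aT$ and $\mu=1-\bar{\mathbb E}T^2$. Then $\bar{\mathbb E}[TS]=a\mu$ and $\bar{\mathbb E}S^2=1-a^2\mu$. For every real $\lambda$,
$$\bar{\mathbb E}[wT]=\bar{\mathbb E}[w(T-\lambda S)]+\lambda\bar{\mathbb E}w'.$$
Cauchy–Schwarz therefore yields
$$\frac\Omega4\le\min_\lambda\{\lambda^2+\bar{\mathbb E}(T-\lambda S)^2\}=1-\frac1{1/\mu-a^2/2}.$$
Finally, for $N$ standard normal, Jensen's inequality gives $\mu=e^{-a^2/2}\,\mathbb E[1/\cosh(aN)]\ge e^{-a^2}$. ∎

## Appendix B. Proof of Theorem 5 and the Upper Bound in Theorem 1

The following deterministic lemma will be applied both to population laws and to empirical laws.

**Lemma 2.** *Let $F_{st,n}$ be the image under $q_{s,n}$ of a law with distribution function $G_t+n^{-1/2}\xi_{st,n}$. Suppose that $\xi_n\to\xi$ uniformly, with $\xi$ continuous. At a linked probe $u$, the minimal score tends to zero, the selected abscissae tend to $u$, and the slope tends to $D'(u)$. Moreover, $\sqrt n$ times the contrast tends to $\mathcal L\xi(u)$.*

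*Proof.* Define $v_s,e_s$ from $\xi$ as in the proof of Lemma 1. The plotted points with abscissa in $(0,1)$ all come from cuts. By Taylor's theorem, a cut $a$ of study $s$ gives a point $(x,d)$ with
$$x=a+n^{-1/2}\{v_s(a)+o(1)\},\qquad d=D(x)+n^{-1/2}\{e_s(a)+o(1)\},\tag{3}$$
uniformly on compact subsets of $(0,1)$.

*Spacing.* Put $\omega=\max(1/K,n^{-1/3})$, so that $\omega\to0$. Each abscissa differs from its cut by $O(n^{-1/2})=o(\omega)$. By A.3, for $x_*$ near $u$, we have $|x_*-x_1|\le C\omega$ and $\omega/C\le x_{i+1}-x_i\le C\omega$. Hence the Lagrange weights that express $\Pi(x_*)$ in terms of $d_1,\dots,d_r$ are bounded. They sum to one.

*Score.* Take $z=v_c(u)-v_f(u)$. Since $u$ is linked, there are coarse cuts $b_n\to u$ and fine cuts $a_n\to u$ with
$$\sqrt nK^{1-r}|b_n+z/\sqrt n-a_n|\to0.$$
If $K=\infty$, take $a_n=b_n+z/\sqrt n$. By (3), the two plotted abscissae differ by $b_n+z/\sqrt n-a_n+o(n^{-1/2})$. The second term of the score at $b_n$ is at most $C\sqrt n\,\omega^{r-1}|x_*-x_1|$. This tends to zero if $r=1$ or $\omega=1/K$. In the remaining case it is at most $Cn^{1/2-r/3}\to0$. Thus the minimal score tends to zero, and the selected abscissae tend to $u$.

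*Contrast and slope.* At the selected points, the error from interpolating $D$ itself is $O(\prod_{i\le r}|x_*-x_i|)=o(n^{-1/2})$. By (3) and the bounded weights,
$$\sqrt n\{\Pi(x_*)-d_*\}\to e_f(u)-e_c(u)=(-1)^f\mathcal L\xi(u).$$
The slope equals $D'(u)+o(1)+O(n^{-1/2}/\omega)$. ∎

*Proof of Theorem 5.* Generate arm $(s,t)$ by applying $q_{s,n}$ to latent variables with density
$$\tilde g_{st,n}(u)=\frac{dF_{st,n}}{dF^*_{st,n}}\big(q_{s,n}(u)\big)\,g_t(u).$$
This gives the correct observed law, and $\|\tilde g_{st,n}^{1/2}-g_t^{1/2}\|_2\le C/\sqrt n$. Put $\xi_{st,n}(u)=\sqrt n\int_0^u(\tilde g_{st,n}-g_t)$. Since $g_t\le2$, Cauchy–Schwarz gives
$$|\xi_{st,n}(u)-\xi_{st,n}(u')|\le C\big(|u-u'|^{1/2}+n^{-1/2}\big).$$
Every subsequence therefore has a further subsequence along which $\xi_n$ converges uniformly to a continuous $\xi$. It suffices to work along such a subsequence.

By Lemma 2, $\sqrt n$ times the population contrast at $u_i$ tends to $\Delta_i=\mathcal L\xi(u_i)$. If $F_n\in\mathcal M_r$, all its plotted points lie on the graph of a single admissible curve. Its contrast is then at most $C\prod_{j\le r}|x_*-x_j|$ in absolute value. This follows from the Lipschitz property when $r=1$, and from the Lagrange remainder and the envelope $\Lambda$ when $r\ge2$. Since the score tends to zero, $\Delta=0$ in this case.

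Let $\hat G_{st}$ be the latent empirical distribution functions. Donsker's theorem, applied through the quantile transform, and Lyapunov's central limit theorem give jointly
$$\sqrt n(\hat G_{st}-G_t)\rightsquigarrow\mathbb B_{st}+\xi_{st},\qquad\sqrt n\{\hat\tau_0-\tau(F_n)\}\rightsquigarrow M.$$
The covariances converge because $\tilde g_{st,n}\to g_t$ in $L^1$, $q_{0,n}\to q$ in $L^2$, and the fourth moments are bounded.

Now apply Lemma 2 to the empirical laws, using the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11). Jointly with the last display,
$$\sqrt n\hat Z_i\rightsquigarrow Z(u_i)+\Delta_i.$$
The selected cuts and slopes converge in probability to $u_i$ and $D'(u_i)$. Sandwiching the indicators in $\iota$ between those at fixed latent thresholds $u_i\pm\eta$ shows that $(\hat\Sigma,\hat\sigma)\to(\Sigma,\sigma)$.

The matrix $\Sigma$ is positive definite, since the contribution of $g_1\mathbb B_{10}/2$ alone is. Also $\mathbb V(Q)=\mathbb V_0-\sigma^\top\Sigma^{-1}\sigma$. Slutsky's theorem gives the stated limits, and Cauchy–Schwarz gives the bound on the squared mean. ∎

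*Proof of the upper bound in Theorem 1.* Theorem 5 holds along every sequence in $\mathcal N_n(\kappa)$, and the loss is bounded and continuous. Hence $\overline R\le\mathbb V(Q')$ for every finite $Q'\subset Q$; for empty $Q'$, use $\hat\tau_0$. The infimum over finite $Q'$ equals $\mathbb V(Q)$, since finite linear combinations are dense in the closed span of $\{Z(u):u\in Q\}$. ∎

## Appendix C. Proof of the Lower Bound in Theorem 1

We perturb the two studies along different curves, and then show that one admissible curve passes through all their plotted points.

Fix $\xi$ as in (2) such that $S=\operatorname{supp}(e_0-e_1)\subset O$. Let $J\subset O$ be a compact neighborhood of $S$, and take $\chi\in C_c^\infty(0,1)$ equal to one on $J$. Fix $\bar h<\infty$. For a large $\gamma$ chosen below, freeness supplies a bounded sequence $z_n$ with $\Gamma_n(J,z_n)\ge\gamma$ eventually.

**Step 1: the submodel.** For $|h|\le\bar h$, put $\epsilon=h/\sqrt n$ and
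$$\varphi_f(u)=u+\epsilon v_f(u),\qquad\varphi_c(u)=u+\epsilon v_c(u)+n^{-1/2}z_n\chi(u),$$
$$G^h_{st}=\{G_t+(-1)^t\epsilon e_s\}\circ\varphi_s.$$
For large $n$, each $\varphi_s$ is an increasing bijection of $(0,1)$ with derivative in $[1/2,2]$, and $G^h_{st}$ is a distribution function. Its density equals $g_t$ outside a fixed compact set. Uniformly in $u$ and $h$, it is
$$g_t+n^{-1/2}\big\{h\xi'_{st}+\mathbf 1\{s=c\}z_n(g_t\chi)'\big\}+o(n^{-1/2}).\tag{4}$$
Let $F^h_{st}$ be the image of this law under $q_{s,n}$.

**Step 2: membership in $\mathcal M_r$.** It suffices to find an admissible curve $\tilde D$ that equals $D+\epsilon e_f$ on the moved fine cuts $\varphi_f(A_n)$ and equals $D+\epsilon e_c$ on the moved coarse cuts $\varphi_c(B_n)$. That curve, with the scales $q_{s,n}\circ\varphi_s^{-1}$, generates $F^h$.

If $K=\infty$, then $J$ contains no coarse cut for large $n$. No moved coarse cut then lies in $S$, and $\tilde D=D+\epsilon e_f$ works.

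Now suppose that $K<\infty$. For each moved coarse cut $b\in S$, let $a$ be a nearest moved fine cut. The preimage of $b$ lies in $J$ for large $n$. If $\gamma\ge2\bar h(\|v_0\|_\infty+\|v_1\|_\infty)$, then
$$\frac{\gamma K^{r-1}}{2\sqrt n}\le|b-a|\le\frac CK.\tag{5}$$
Choose a smooth bump $\vartheta$ with $\vartheta(0)=1$, supported in $[-\eta,\eta]$, and put
$$\psi_b(u)=\vartheta\big(K(u-b)\big)\frac{u-a}{b-a}.$$
By A.3, we can fix $\eta$, independently of $\gamma$, so that the intervals $[b-\eta/K,\,b+\eta/K]$ lie in $J$ and are disjoint, and each contains no other moved coarse cut and at most one moved fine cut. Such a fine cut must be $a$. Thus $\psi_b(b)=1$, and $\psi_b$ vanishes at every other moved cut. The curve
$$\tilde D=D+\epsilon e_f+\epsilon\sum_b(e_c-e_f)(b)\,\psi_b$$
takes the required values.

Leibniz's rule and (5) give, for $0\le j\le r$,
$$\|\psi_b^{(j)}\|_\infty\le\frac{CK^{j-1}}{|b-a|}\le\frac{C\sqrt n}\gamma,$$
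with $C$ independent of $\gamma$. The supports are disjoint, so $\|\tilde D-D\|_{C^r}\le C\bar h/\gamma+o(1)$. This difference is supported in a fixed compact set, on which the strict inequalities of A.4 hold with a positive margin. For $\gamma$ large enough, $\tilde D$ is therefore admissible for all large $n$.

Together with (4), this shows that $F^h\in\mathcal N_n(\kappa)$ for all $|h|\le\bar h$, once $\kappa$ and $n$ are large.

**Step 3: the risk.** Revealing the latent variables drawn from $G^h_{st}$ can only reduce the minimax risk. By (4), their experiment is locally asymptotically normal in $h$, with information $\|\xi\|^2$, whatever the bounded sequence $z_n$. Also,
$$\sqrt n\{\tau(F^h)-\tau(F^0)\}\to h\dot\tau(\xi).$$
Fix a truncation level $\kappa_0$. By the Hájek–Le Cam asymptotic minimax theorem (Le Cam and Yang, 2000, Chapter 6), $\underline R$ is at least the minimax risk for estimating $h\dot\tau(\xi)$ from one $N(h,\|\xi\|^{-2})$ observation, with $|h|\le\bar h$ and squared loss truncated at $\kappa_0$. This risk tends to $\dot\tau(\xi)^2/\|\xi\|^2$ as $\bar h\to\infty$ and then $\kappa_0\to\infty$. Taking the supremum over $\xi$ and applying Lemma 1 finishes the proof. ∎

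## Appendix D. Proofs of Theorems 3 and 4

By Theorem 1, it suffices in each case to show that every point is linked or that $(0,1)$ is free.

**Theorem 3, above the threshold.** Suppose that $K^rL/\sqrt n\to\infty$. Fix an open interval $I\subset(0,1)$ with middle half $I'$, a shift $z$, and $\eta>0$. Put $a_j'=a_j-z/\sqrt n$. Call $j$ *useful* if $a'_j\in I'$ and $\langle La_j'\rangle\le1/4$.

The ranges of the $a_j'$ cover a fraction $2/3+o(1)$ of $I'$. The condition $\langle Lx\rangle\le1/4$ holds on a fraction $1/2+o(1)$. These two sets overlap in length at least $(1/6-o(1))|I'|$. Each $a_j'$ has density $3K/2$ on its range, so the expected number of useful indices is at least $(1/4-o(1))K|I'|$. By independence and Chebyshev's inequality, there are at least $K|I'|/8$ of them with probability tending to one.

Condition on such a fine scale, and set $\varrho=\min\{\eta K^{r-1}/\sqrt n,\ 1/(12K)\}$. The intervals of radius $\varrho$ around the useful $a'_j$ are disjoint and lie in $I$. Each lies within the range of one coarse cut. The coarse cuts are independent with density $3L/2$, so the probability that they miss all these intervals is at most $\exp(-3|I'|KL\varrho/8)$. This tends to zero, because
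$$KL\varrho=\min\{\eta K^rL/\sqrt n,\ L/12\}\to\infty.$$
A hit gives $\Gamma_n(I,z)\le\eta$.

Now diagonalize over rational $\eta$, rational $z$, and intervals with rational endpoints. Since $\Gamma_n(I,\cdot)$ is 1-Lipschitz when finite, every point is typically linked.

**Theorem 3, at or below the threshold.** Condition on the fine scale and fix $\gamma$. Let
$$T_z=\{x:\operatorname{dist}(x+z/\sqrt n,A_n)<\gamma K^{r-1}/\sqrt n\},\qquad P_k(z)=P(b_k\in T_z\mid A_n).$$
Call $z$ *clear* if $T_z$ contains no coarse cut. In that case $\Gamma_n((0,1),z)\ge\gamma$. The ranges of the coarse cuts are disjoint, so
$$\sum_kP_k(z)\le\tfrac32L|T_z|\le3\gamma K^rL/\sqrt n.$$
If $K^rL/\sqrt n\to0$, the shift $z=0$ is clear with probability tending to one.

Now let $r=1$ and $KL=O(\sqrt n)$. The last sum is bounded by a constant $\mu$. Moreover, $\max_kP_k(z)=O(K/\sqrt n)=O(1/L)\to0$. Each fixed shift is therefore clear with probability at least $e^{-2\mu}$ for large $n$.

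Consider the shifts $2\gamma,4\gamma,\dots,2m\gamma$. Their sets $T_z$ are disjoint for large $n$, since $K/\sqrt n\to0$. For two of them,
$$P(z,z'\text{ clear}\mid A_n)=\prod_k\{1-P_k(z)-P_k(z')\}\le P(z\text{ clear}\mid A_n)\,P(z'\text{ clear}\mid A_n).$$
The number of clear shifts thus has variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $e^{2\mu}/m$.

In both cases, for each integer $\gamma\ge1$, some fixed finite set of shifts contains a clear one with probability at least $1-\epsilon2^{-\gamma}$ for all $n\ge n_\gamma$. Let $E_n$ be the intersection of these events over those $\gamma$ with $n_\gamma\le n$. Then $P(E_n)\ge1-\epsilon$, and $(0,1)$ is free along every sequence chosen from the $E_n$. ∎

**Theorem 4.** On compact sets, $\Psi$ is bi-Lipschitz. Hence A.3 holds, and the distance from the $k$th coarse cut to $A_n$ is of order $\langle\alpha k+\beta\rangle/K$.

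In part 1, the numbers $\langle\alpha k+\beta\rangle$ are bounded away from zero. Therefore $\Gamma_n(J,0)\ge\sqrt nK^{-r}/C$ for compact $J$. Also $\Gamma_n(I,z)\le C\sqrt nK^{-r}$ eventually, for each open interval $I$ and each $z$. Both claims follow.

In part 2, a compact $J$ contains $O(K)$ coarse cuts, with indices in a set that can be chosen independently of $\beta\in[0,1]$. For uniform $\beta$, a union bound gives
$$P\{\Gamma_n(J,0)<\gamma\}\le C\gamma K^{r+1}/\sqrt n.$$
Diagonalizing over $J$ and $\gamma$ proves the claim below the threshold.

Above the threshold, we use the fact that any $N$ consecutive multiples of $\alpha$ are $C/N$-dense modulo one. To see this, apply Dirichlet's theorem to get coprime $p,k_0$ with $k_0\le N$ and $|k_0\alpha-p|\le1/N$. Bad approximability forces $k_0\ge N/C$. Any $k_0$ consecutive multiples of $\alpha$ then come within $1/N$ of every point of a translate of the grid $k_0^{-1}\mathbb Z$, modulo one.

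Fix $u=\Psi(x_0)$, an open interval $I\ni u$, a shift $z$, and a small $\eta>0$. The window $|x-x_0|\le\eta$ contains of order $\eta K$ consecutive points $(\alpha k+\beta)/K$. For one of them and some integer $j$,
$$\left|\frac{\alpha k+\beta-j}K+\frac z{\Psi'(x_0)\sqrt n}\right|\le\frac{C_\eta}{K^2}.$$
By the mean value theorem, for large $n$,
$$\Gamma_n(I,z)\le\frac{C'_\eta\sqrt n}{K^{r+1}}+|z|\sup_{|x-x_0|\le2\eta}\left|\frac{\Psi'(x)}{\Psi'(x_0)}-1\right|.$$
Letting $n\to\infty$ and then $\eta\to0$ shows that $u$ is linked. ∎
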